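# The Price of Composition in the Vector-Valued Game of Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game of coding lets a data collector outsource an approximate computation to nodes that are mostly adversarial. For vector-valued results, the known guarantees limit the size of the error but leave its direction to the adversary. This is not enough when the result feeds further steps. We determine, up to logarithmic factors, the redundancy that general multi-step computations require. We assume that honest noise is uniform on a ball in $\mathbb R^N$ and fresh in every evaluation, and that a rejection ends the job.

First, a committee of $M$ nodes with one honest member can simulate a trusted node. The simulation has statistical error $\varepsilon$ and uses $(N+M)\,\mathrm{polylog}(M/\varepsilon)$ evaluations in expectation. Hence any adaptive algorithm can be outsourced so that, up to this error, the adversary can only veto it.

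Second, this cost is necessary for worst-case black-box pipelines of $L\gtrsim\log N$ stages, when a fixed fraction of each committee is corrupted at positions that are independent across stages. Every policy that works for honest nodes and uses at most $c(N+M)L$ evaluations can be made to accept an arbitrarily wrong answer, on a pipeline that a trusted node computes reliably. This holds even if 99% of each committee is honest and every report is within the honest tolerance.

## I. Introduction

Consider a data collector (DC) that needs a vector $u\in\mathbb R^N$ and asks $M$ external nodes to compute it. An honest node returns $u$ plus a small random error. The other nodes belong to an adversary, who profits from distorting the result but is paid only if the DC accepts it. The *game of coding* [2], [3] uses this conflict to obtain useful estimates without an honest majority. Akbari Nodehi, Moradi, Mohajer and Maddah-Ali [1] solved the two-node game in $\mathbb R^N$ for honest noise that is uniform on a ball of radius $\Delta$. Adversarial noise that depends on $u$ is treated in [4].

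The analysis in [1] rests on one fact (Lemmas 2 and 3 there): the probability of acceptance and the mean squared error depend only on the norm of the adversarial noise. The adversary therefore chooses the direction for free. Along a given direction, honest noise has size about $\Delta/\sqrt N$, while accepted adversarial noise can have size $\Delta$.

In decentralized machine learning, an accepted vector becomes the input of the next layer or the next training step, so this freedom matters. The training algorithm VISTA [5] avoids it by assuming a myopic adversary and unbiased accepted errors. It leaves persistent directional attacks open.

We ask whether untrusted nodes can run an entire approximate computation as a trusted node would, and at what cost. Several lines of work bear on this question.

- **Exact computation.** If $\Delta=0$, it is enough to run each step once and demand equal reports. Refereed delegation [6] also identifies the correct answer from one honest server. Both rely on honest results being identical.
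- **Attacks on specific rules.** Several robust aggregation rules leave the attacker a margin that grows with the dimension [7]. Checking each layer of a network within a tolerance does not control the output [8]. These are the closest predecessors of our converse, but they concern particular rules.
- **Approximate verification with an oracle.** Query lower bounds for a verifier with a limited-precision oracle are studied in [9]. Our DC has no trusted access to the computation.
- **Re-randomization.** Noise flooding [10] hides an error under much larger noise. Reverse firewalls [11] and sampling correctors [12] have related goals in other models. Flooding an estimate of fixed precision would cost us a factor polynomial in $1/\varepsilon$ to reach statistical error $\varepsilon$.

### A. Contributions of This Paper

For the ball noise of [1], Theorem 1 turns a committee with one honest member into a trusted node that the adversary can only switch off. The output has the same noise level as one honest report. The cost is additive in $N$ and $M$ up to logarithms, and polylogarithmic in $1/\varepsilon$. The policy needs no secret coins and no knowledge of the utilities. The adversary may even see the honest reports before it answers.

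Theorem 2 applies this simulator to any adaptive algorithm. It makes no assumption on the computed functions, and the adversary need not be myopic or unbiased.

Theorem 3 is a converse over all adaptive randomized policies. It concerns worst-case black-box pipelines whose stages have independently placed corruptions. Once the depth exceeds a constant multiple of $\log N$, each stage costs order $N+M$ evaluations on average. Thus, up to logarithms, the cost is the same whether one node or any fixed fraction below one is honest.

### B. Organization of the Paper

Section II gives the model and Section III states the results. Sections IV–VI contain the proofs, Section VII gives examples, and Section VIII concludes. The lemmas are proved in the appendices.

### C. Notation

Norms are Euclidean and logarithms are natural. We write $\mathcal B(r,u)$ for the closed ball of radius $r$ about $u\in\mathbb R^N$. The uniform distribution on $\mathcal B(\Delta,u)$ is $\mu_u$, and $\mu=\mu_0$. For an event $\mathcal E$, we write $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$.

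## II. Problem Formulation

A *task* has a value $u\in\mathbb R^N$ that the DC does not know. A *call* sends a task to a committee of $M\ge2$ nodes and returns their ordered reports. It costs $M$ *evaluations*. An honest node reports $u+W$, where $W\sim\mu$ is independent of everything that came before.

A *policy* makes calls adaptively, possibly using randomness. It ends by rejecting or by accepting with an output. We write $\mathcal A$ for the event of acceptance. Rejection ends the whole job, unlike in [5], where it only skips a round.

We prove achievability against a strong adversary and the converse with a weak one.

1. A **general adversary** knows the task values and the whole past, including the coins the DC has already drawn. Before each call it corrupts any set of at most $M-1$ nodes. It answers after seeing the honest reports.
2. An **oblivious adversary with $h$ honest nodes** holds a uniformly random set of $M-h$ positions in each committee. These sets are independent across committees and stay fixed. Each of its nodes adds an error of norm at most $\Delta$, given by a fixed function of the tasks that its committee has received.

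The game is that of [1]. The DC commits to a policy with output $\hat U$ for a target $U$. The adversary then maximizes $Q_{\rm AD}(\mathsf{MSE},\mathsf{PA})$ over strategies with $\mathsf{PA}>0$, where
$$\mathsf{PA}=\Pr(\mathcal A),\qquad \mathsf{MSE}=\mathbb E\big[\|\hat U-U\|^2\,\big|\,\mathcal A\big],$$
and $Q_{\rm AD}$ is strictly increasing in both arguments.

The next definition is a form of security with abort [13].

**Definition 1.** A policy for one task, with output $X$, is an *$\varepsilon$-simulator* if the following hold for every value $u$.

1. If all nodes behave honestly, then $\Pr(\mathcal A)\ge1-\varepsilon$.
2. For every general adversary and every Borel set $S$,
$$\Pr(\mathcal A,\ X\in S)\le\mu_u(S)+\varepsilon. \tag{1}$$

A *program* is any randomized algorithm that poses $L$ tasks, each chosen after the answers to the earlier ones. In its *trusted run*, a single honest node answers each task. We write $\mathbb E_{\rm tr}$ for expectation in that run.

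A *pipeline* is a sequence $f=(f_1,\dots,f_L)$ of Borel maps $\mathbb R^N\to\mathbb R^N$. Its target is $U(f)=f_L\circ\dots\circ f_1(0)$, and its trusted run is
$$X_0=0,\qquad X_\ell=f_\ell(X_{\ell-1})+W_\ell .$$
The pipeline is *$\gamma$-reliable* if $\Pr(\|X_L-U(f)\|>\Delta)\le\gamma$.

Each stage has its own committee. A policy may ask committee $\ell$ for $f_\ell(x)$ at any point $x$, in any order and any number of times. It has no other access to $f$. This allows averaging, coded inputs, branching and replay.

## III. Main Results

For a sufficiently large absolute constant $C$, define
$$\mathsf C(\varepsilon)=C\Big(N\sqrt{\log M}+M\log\tfrac1\varepsilon\Big)\log^{3/2}\tfrac1\varepsilon .$$

**Theorem 1.** *For all $N\ge1$, $M\ge2$ and $0<\varepsilon\le1/2$, Algorithm 2 is an $\varepsilon$-simulator. Against every general adversary, it uses at most $\mathsf C(\varepsilon)$ evaluations in expectation.*

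In the algorithms and proofs we rescale so that $\Delta=\sqrt N$. The *depth* of $x$ with respect to $v$ is
$$d_v(x)=\tfrac12\big(N-\|x-v\|^2\big).$$
Let $C_0$ be a large absolute constant, and put
$$\lambda=8+2\log\tfrac1\varepsilon,\quad J=\Big\lceil\frac{\lambda}{\log2}\Big\rceil,\quad r_j=\frac{2^{-j}}{4\sqrt\lambda},\quad K=N\sqrt{\log M}+M\lambda .$$

**Algorithm 1: $\mathsf{Locate}(r)$, for $0<r\le1$.**

1. Let $n=\lceil C_0K/(Mr)\rceil$ and make $n$ calls. Let $\hat u$ be the center of the smallest ball containing all their reports.
2. Make $n$ new calls. Count the new reports $y$ with $\|y-\hat u\|^2>N+r/4$.
3. If the count exceeds $nr/200$, reject the job. Otherwise return $\hat u$.

**Algorithm 2: Simulation of a trusted node.**

1. Let $\hat u_0=\mathsf{Locate}(r_0)$ and $\mathcal R_0=\mathcal B(\sqrt{N+2},\hat u_0)$.
2. For $j=1,\dots,J$, let $\hat u_j=\mathsf{Locate}(r_j)$, and then draw a fresh $X$ uniformly from $\mathcal R_{j-1}$.
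   - If $d_{\hat u_j}(X)>2^{-j}$, accept and output $X$.
   - If $d_{\hat u_j}(X)<-2^{-j}$, restart from step 1.
   - Otherwise set $\mathcal R_j=\{x\in\mathcal R_{j-1}:|d_{\hat u_j}(x)|\le2^{-j}\}$ and continue.
3. Reject.

The idea is to sample from the unknown ball about $u$ by rejection sampling, learning $u$ only as precisely as the membership test requires. Such lazy evaluation is classical [14]. Here it is cheap because the honest noise has a sharp boundary, so certified precision $r$ costs only $O(K/r)$. Level $j$ is reached with probability $O(2^{-j})$, and so each level costs $O(K\sqrt\lambda)$ in expectation. Redrawing $X$ at each level keeps the adversary from aiming its error at the point under test.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and take any program with $L$ tasks. Answer each task by Algorithm 2 with parameter $\varepsilon/L$. The resulting policy accepts with probability at least $1-\varepsilon$ when all nodes behave honestly. Against every general adversary, it uses at most $L\,\mathsf C(\varepsilon/L)$ evaluations in expectation, and*
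$$\mathbb E[\varphi;\mathcal A]\le\mathbb E_{\rm tr}[\varphi]+\varepsilon \tag{2}$$
*for every measurable $[0,1]$-valued function $\varphi$ of the program's coins and answers.*

The DC need not know $\varphi$. For instance, $\varphi$ may indicate that a trained model contains a backdoor known only to the adversary.

**Corollary 1.** *Suppose the program's squared error is always at most $B$, and exceeds $\tau$ with probability at most $\gamma$ in the trusted run. Under the policy of Theorem 2, every strategy satisfies*
$$\mathsf{MSE}\le\tau+(\gamma+\varepsilon)B/\mathsf{PA}.$$
*Let $\tau_0$ be the MSE when the adversary imitates honest nodes, and suppose $Q_{\rm AD}(B,\alpha_0)<Q_{\rm AD}(\tau_0,1-\varepsilon)$ for some $\alpha_0>0$. Then every strategy at least as good as imitation, and hence every best response, satisfies*
$$\mathsf{MSE}\le\tau_1:=\tau+(\gamma+\varepsilon)B/\alpha_0,\qquad Q_{\rm AD}(\tau_1,\mathsf{PA})\ge Q_{\rm AD}(\tau_0,1-\varepsilon).$$

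Simulating every step may seem excessive when only the final answer matters. The next theorem shows that for general pipelines no policy does much better.

**Theorem 3.** *Fix $0<\vartheta<1$, $1<\beta<1/\vartheta$ and $0<\delta<1$. There is $c=c(\vartheta,\beta,\delta)>0$ such that the following holds for all $N\ge1$, $L\ge2$, $M\ge2$ and $1\le h\le\vartheta M$.*

*Let $z,z'\in\mathbb R^N$ and let $S$ be a Borel set. Suppose that, on every pipeline with $f_L\equiv z$ and with all nodes honest, a policy*

1. *accepts with an output in $S$ with probability at least $p$, and*
2. *uses at most $c\min\{(N+M)L,\ M\beta^L\}$ evaluations in expectation.*

*Then there are a $\delta^L$-reliable pipeline $f$ with $U(f)=z'$ and an oblivious adversary with $h$ honest nodes, under which the policy accepts with an output in $S$ with probability at least $p-\delta$.*

A pipeline with $f_L\equiv z$ is $0$-reliable and has target $z$. A useful policy therefore satisfies condition 1 with $p$ near one and $S$ a ball about $z$. Since $z'$ is arbitrary, the adversary obtains arbitrarily large error with $\mathsf{PA}\ge p-\delta$. The trade-off between error and acceptance, on which the game relies, disappears.

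**Remark 1 (Matching bounds).** If $\beta^L\ge(N+1)L$, the minimum in Theorem 3 is $(N+M)L$. This holds once $L$ exceeds a multiple of $\log(N+1)$ that depends on $\beta$. For fixed $\vartheta$ and fixed error probabilities, the optimal cost per stage is then between $c(N+M)$ and $O\big((N\sqrt{\log M}+M\log L)\log^{3/2}L\big)$.

**Remark 2 (Scope of the converse).** The hard stages are piecewise constant and obey no Lipschitz bound, so structured pipelines may be cheaper. Independence of the corrupted positions also matters. If the same position were honest in every stage, the DC could run one trajectory per position and compare the results.

## IV. Proof of Theorem 1

We use two lemmas, proved in Appendices A and B.

**Lemma 1.** *Let $W\sim\mu$, $D=d_0(W)$ and $0<r\le1$. Put $p_r(b)=\Pr(\|W-b\|^2>N+r/4)$.*

*(a) For $t\ge0$, we have $\Pr(|\langle W,b\rangle|>t\|b\|)\le2e^{-t^2/2}$ and $1-2t\le\Pr(D>t)\le e^{-t}$. Also $\mathbb E\langle W,b\rangle^2\le\|b\|^2$.*

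*(b) If $\|b\|\ge r$, then $p_r(b)\ge r/100$.*

*(c) If $\|b\|\le r/(3000\sqrt{\log M})$, then $p_r(b)\le r/(400M)$.*

**Lemma 2.** *$\mathsf{Locate}(r)$ uses at most $4C_0K/r$ evaluations. With honest nodes it rejects with probability at most $2e^{-\lambda}$. For any past and any general adversary, it returns a point with $\|\hat u-u\|>r$ with probability at most $e^{-\lambda}$.*

### A. The Law of One Trial

A *trial* is a run of Algorithm 2 from step 1 until it accepts, rejects or restarts. Condition on the past before a trial. Let $\nu$ be the uniform distribution on $\mathcal R_0$. Let $I_j$ and $O_j$ be the parts of $\mathcal R_{j-1}$ where $d_{\hat u_j}>2^{-j}$ and $d_{\hat u_j}<-2^{-j}$, respectively. Thus $I_j,O_j,\mathcal R_j$ partition $\mathcal R_{j-1}$.

Define an auxiliary process with the same adversary. At level $j$ it draws $X$ uniformly from $\mathcal R_j$ instead of $\mathcal R_{j-1}$, and continues. It stops when $\mathsf{Locate}$ rejects, when $\nu(\mathcal R_j)=0$, or after level $J$. Sets that it never defines are taken to be empty and of measure zero. Write $\mathbb E^*$ for its expectation.

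Consider the real history up to the return of $\hat u_j$, restricted to the event that the trial gets that far. Its density with respect to the auxiliary history is
$$\prod_{i=1}^{j-1}\frac{\nu(\mathcal R_i)}{\nu(\mathcal R_{i-1})}=\nu(\mathcal R_{j-1}).$$
The next real draw lies in $S\cap I_j$ with probability $\nu(S\cap I_j)/\nu(\mathcal R_{j-1})$, and similarly for $O_j$. Put $I=\bigcup_jI_j$ and $O=\bigcup_jO_j$, which are disjoint unions. Summing over $j$ gives
$$\Pr(\text{trial accepts},\,X\in S)=\mathbb E^*\nu(S\cap I),\qquad\Pr(\text{trial restarts})=\mathbb E^*\nu(O). \tag{3}$$
In the same way, the trial continues past level $j$ with probability $\mathbb E^*\nu(\mathcal R_j)$.

For $j\ge1$ and $t=2^{-j}$, the set $\mathcal R_j$ lies in the shell $|d_{\hat u_j}|\le t$. The ball $\mathcal R_0$ has radius larger than $\sqrt N$, so
$$\nu(\mathcal R_j)\le(1+2t/N)^{N/2}-(1-2t/N)^{N/2}\le e^t-(1-2t)\le4\cdot2^{-j}. \tag{4}$$

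### B. The Membership Decisions

By Lemma 2, except with probability $(J+1)e^{-\lambda}$, every point returned in the auxiliary process satisfies $\|b_j\|\le r_j$, where $b_j=u-\hat u_j$. Assume that this holds. We have
$$d_u(x)-d_{\hat u_j}(x)=\langle x-\hat u_0,b_j\rangle-\langle b_0,b_j\rangle+\tfrac12\|b_j\|^2 .$$
Under $\nu$, the vector $x-\hat u_0$ has the law of $\sqrt{1+2/N}\,W$. By Lemma 1(a), outside a set of $\nu$-measure $2e^{-\lambda}$,
$$|d_u(x)-d_{\hat u_j}(x)|\le\big(\sqrt{6\lambda}+\tfrac32\big)r_j\le2^{-j}.$$
Hence, outside a set of $\nu$-measure $2Je^{-\lambda}$, the set $I$ lies in $\mathcal B(\sqrt N,u)$ and the set $O$ is disjoint from that ball.

Let $a=(1+2/N)^{-N/2}\ge1/e$. For every $S$,
$$\nu\big(S\cap\mathcal B(\sqrt N,u)\big)=a\,\mu_u(S\cap\mathcal R_0).$$
Moreover $\mathcal R_0=\{d_{\hat u_0}\ge-1\}$ and $d_{\hat u_0}(u+W)=D-\langle W,b_0\rangle-\|b_0\|^2/2$. Lemma 1(a) therefore gives $\mu_u(\mathcal R_0)\ge1-2e^{-\lambda}$.

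Put $\varepsilon_1=(3J+6)e^{-\lambda}$, which is at most $\varepsilon/8$ by the choice of $\lambda$. Inserting these estimates in (3), we obtain
$$\Pr(\text{trial accepts},\,X\in S)\le a\mu_u(S)+\varepsilon_1,\qquad\Pr(\text{trial restarts})\le1-a+\varepsilon_1. \tag{5}$$

### C. Summing over Trials

The bounds (5) hold for every past. The expected number of trials is therefore at most $1/(a-\varepsilon_1)\le4$, and
$$\Pr(\mathcal A,\,X\in S)\le\frac{a\mu_u(S)+\varepsilon_1}{a-\varepsilon_1}\le\mu_u(S)+8\varepsilon_1 .$$
This proves (1).

With honest nodes, Lemma 2 and (4) show that a trial rejects with probability at most $2(J+1)e^{-\lambda}+4\cdot2^{-J}\le\varepsilon_1$. The algorithm thus rejects with probability at most $4\varepsilon_1\le\varepsilon$.

Finally, by (4), a trial runs $\mathsf{Locate}(r_j)$ with probability at most $8\cdot2^{-j}$. That run costs at most $16C_0K\sqrt\lambda\,2^j$. The expected total cost is at most $512\,C_0K\sqrt\lambda\,(J+1)\le\mathsf C(\varepsilon)$. ∎

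## V. Proof of Theorem 2

The cost and the honest acceptance probability follow by summing the bounds of Theorem 1 over the $L$ tasks.

For (2), condition on the program's coins. Let $X_1,X_2,\dots$ be the answers, and let $\mathcal A_\ell$ be the event that the first $\ell$ simulations accept. Let $\varphi_\ell(x_1,\dots,x_\ell)$ be the expectation of $\varphi$ when the program receives these $\ell$ answers and then continues as a trusted run.

Given the whole past, the $\ell$-th task has a fixed value $u$, and (1) applies to it. Integrating (1) over the level sets of $x\mapsto\varphi_\ell(X_1,\dots,X_{\ell-1},x)$ gives
$$\mathbb E[\varphi_\ell;\mathcal A_\ell]\le\mathbb E[\varphi_{\ell-1};\mathcal A_{\ell-1}]+\varepsilon/L .$$
Since $\varphi_L=\varphi$ and $\varphi_0$ is the trusted expectation, summing over $\ell$ and averaging over the coins proves (2). ∎

*Proof of Corollary 1.* Apply (2) to the indicator that the squared error exceeds $\tau$. This gives $\mathsf{MSE}\cdot\mathsf{PA}\le\tau\,\mathsf{PA}+(\gamma+\varepsilon)B$.

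Imitation has utility at least $Q_{\rm AD}(\tau_0,1-\varepsilon)$. A strategy with $\mathsf{PA}\le\alpha_0$ has utility at most $Q_{\rm AD}(B,\alpha_0)$, which is smaller. So a strategy at least as good as imitation has $\mathsf{PA}>\alpha_0$, and hence $\mathsf{MSE}\le\tau_1$. The last claim follows from monotonicity of $Q_{\rm AD}$. ∎

## VI. Proof of Theorem 3

The adversary prepares its noise in advance, drawing it from the honest distribution. The pipeline records the errors made along each trajectory. Its last stage gives the right answer only if few of those errors fail a test that depends on the adversary's noise.

A fresh honest error almost always passes this test. A DC with far fewer than $N$ reports has two options. If it stays near the affine hull of the reports, its error correlates with the adversary's noise with constant probability. If it leaves the hull, it is unlikely to hit the thin shell that contains a typical honest error.

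### A. A Test for One Step

Fix $\vartheta'\in(\vartheta,1/\beta)$. With $H$ the binary entropy, choose $\xi\in(0,1/4)$ such that
$$e^{H(\xi)}(\vartheta')^{1-2\xi}\le1/\beta .$$
Define
$$s=1-\frac{\vartheta}{\vartheta'},\qquad\theta=\frac{\sqrt s}{8},\qquad\gamma=\Big(\frac\delta2\Big)^{1/\xi},\qquad\Lambda=1+2\log\frac2\gamma,$$
$$\kappa=\min\Big\{\frac1{400},\ \frac{s\gamma}{192},\ \frac12\Big(\frac{\vartheta'\theta}{\Lambda}\Big)^2\Big\}.$$
These constants depend only on $\vartheta,\beta,\delta$. Put $m=\lfloor\kappa N/M\rfloor$ and $k=mM\le\kappa N$.

Let $n_1,\dots,n_k\in\mathcal B(\sqrt N,0)$ be the errors in $m$ calls, and let $\mathcal T$ be the set of corrupted positions. Write $j\in_{\rm p}\mathcal T$ if report $j$ comes from a position in $\mathcal T$. Define the seminorm
$$|w|_{\mathcal T}=\Big(\sum_{j\in_{\rm p}\mathcal T}\langle w,n_j\rangle^2\Big)^{1/2}.$$
We call a vector $w$ *marked* if
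$$\big|\|w\|^2-N\big|>\Lambda\qquad\text{or}\qquad|w|_{\mathcal T}^2\ge sN^2/32. \tag{6}$$

The next two lemmas are proved in Appendix C.

**Lemma 3.** *Fix the $n_j$ and $\mathcal T$. Let $W\sim\mu$, and let $e$ be any random vector with $\|e\|\le1/(3\sqrt N)$. Then $W+e$ is marked with probability at most $\gamma$.*

Now let $Z$ be uniform on the cube $\Omega=[-A,A]^N$, let $n_j\sim\mu$, and let $\mathcal T$ be a uniform set of $M-h$ positions, all independent. Put $y_j=Z+n_j$, and let $\Gamma=(\langle n_i,n_j\rangle)_{i,j\le k}$ be the Gram matrix. The *summary* is $\Sigma=(y_1,\dots,y_k,\Gamma)$. It is *typical* if $\mathcal B(\sqrt N,y_1)\subset\Omega$ and all eigenvalues of $\Gamma$ lie in $[N/2,2N]$.

**Lemma 4.** *Suppose $m\ge1$ and $N\ge N_0(\vartheta,\beta,\delta)$. For all large $A$, the summary is typical with probability at least $1-2/N$. Given a typical summary, for every $x\in\mathbb R^N$,*
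$$\Pr(x-Z\text{ is not marked}\mid\Sigma)\le\vartheta' .$$

### B. The Pipeline and the Attack

Put $c'=8c/\delta$ and
$$q=\big\lfloor c'\min\{(N/M+1)L,\ \beta^L\}\big\rfloor .$$
Truncate the policy so that it rejects instead of making call number $q+1$. By Markov's inequality, condition 1 still holds with $p-\delta/8$ in place of $p$. Truncation only removes acceptances, so it suffices to attack the truncated policy.

Partition $\mathbb R^N$ into congruent half-open cubes, called *cells*, of diameter $\zeta\le1/(3\sqrt N)$. We will choose $\zeta$ small and then $A$ large. A *site* $v$ is a pair consisting of a stage $\ell$ and a cell. Let $x_v$ be the center of its cell. The *root* is the site of stage 1 whose cell contains $0$.

Draw the following independently:

- a value $Z_v$, uniform on $\Omega$, for each site of a stage $\ell<L$;
- for each site, an array of independent $\mu$-vectors with $M$ columns and infinitely many rows;
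- the corrupted sets $\mathcal T_1,\dots,\mathcal T_L$.

The $i$-th call to a site uses row $i$ of its array as the errors of the $M$ nodes. For $\ell<L$, let $f_\ell$ equal $Z_v$ on the cell of each site $v$ of stage $\ell$. The *null run* is the run of the policy on $(f_1,\dots,f_{L-1},z)$, where $z$ denotes the constant map. It has the law of a run with honest nodes, and it does not depend on the sets $\mathcal T_\ell$.

A site $v'$ of stage $\ell+1$ is a *child* of a site $v$ of stage $\ell$ if $\|x_{v'}-Z_v\|\le2\sqrt N$. The pair $(v,v')$ is marked if $x_{v'}-Z_v$ satisfies (6), for the first $m$ rows of the array of $v$ and the set $\mathcal T_\ell$.

A *path* is a sequence $v_1,\dots,v_L$ that starts at the root and in which each site is a child of the previous one. It is *exact* if $Z_{v_\ell}$ lies in the cell of $v_{\ell+1}$ for every $\ell<L$. It is *good* if it is exact or has at most $\xi L$ marked pairs. Define
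$$f_L=z'\ \text{ on the cells that end a good path},\qquad f_L=z\ \text{ elsewhere}.$$

The exact path gives $U(f)=z'$. The trusted run also follows a path. By Lemma 3, each of its pairs is marked with conditional probability at most $\gamma$. It therefore has more than $\xi L$ marks with probability at most $2^L\gamma^{\xi L}=\delta^L$. So every realization of $f$ is $\delta^L$-reliable.

Let $\omega$ consist of all values $Z_v$ and, for each site, the corrupted columns of its array, listed in order but without their positions. The marks depend only on $\omega$, and so does $f$. Given $\omega$, the sets $\mathcal T_\ell$ are still independent and uniform, and the other columns are still fresh honest noise. Each $\omega$ thus specifies a fixed pipeline and an oblivious adversary.

The attacked run on $f$ coincides with the null run unless the null run calls the last site of a good path. We will show that
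$$\Pr(\text{the null run calls the last site of a good path})\le3\delta/8. \tag{7}$$
Given (7), the attacked run accepts with an output in $S$ with probability at least $p-\delta/2$ on average over $\omega$. Some $\omega$ then proves the theorem.

### C. What the Policy Can Learn

From now on we consider only the null run. We may assume $q\ge1$. A called site of a stage $\ell<L$ is *light* if it is called at most $m$ times, and *heavy* otherwise. Let the *record* $\mathcal F$ consist of:

- the policy's coins and its transcript;
- the summary of each light site, formed from its first $m$ rows;
- the value and array of each heavy site;
- the arrays of stage $L$.

We use the following fact.

> (∗) Given $\mathcal F$, the data of the different sites and the sets $\mathcal T_\ell$ are mutually independent. The sets $\mathcal T_\ell$ and the uncalled sites of stages below $L$ keep their prior laws. Each light site has its prior law conditioned on its own summary.

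To see this, fix two finite sets of sites, for which there are countably many choices. The event that they are exactly the light and the heavy sites is determined by the coins, the arrays of stage $L$, the summaries of the first set and the data of the second. On that event, so is the transcript. Since all sites are independent a priori, (∗) follows.

We next exclude three ways of reaching a good path by accident.

**Event $\mathcal E_1$: on some path, an uncalled site is followed by a called site.** A site has at most $G$ children, where $G$ depends only on $N$ and $\zeta$. At most $G^L$ sites of stage $\ell$ lie on paths, and the values of earlier stages determine which ones. By (∗), given these values and $\mathcal F$, the value of each uncalled one is uniform on $\Omega$. Hence
$$\Pr(\mathcal E_1)\le LG^Lq\,(2\sqrt N/A)^N.$$

**Event $\mathcal E_2$: two called sites of the same stage $\ell<L$ have first reports within $6\sqrt N$ of each other.** The value of a site is independent of the run before its first call. Hence $\Pr(\mathcal E_2)\le q^2(6\sqrt N/A)^N$.

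**Event $\mathcal E_3$: the policy calls the site of stage 2 whose cell contains $Z_{\rm root}$.** Condition on the coins, the data of all sites except the root, and the first $qM$ reports of the root. These determine the run. Let $V$ be the intersection of the balls of radius $\sqrt N$ about those reports. Then $Z_{\rm root}$ is conditionally uniform on $V\cap\Omega$, so
$$\Pr(\mathcal E_3)\le\Pr(V\not\subset\Omega)+\mathbb E\min\{1,\ q\zeta^N/\mathrm{vol}(V)\}.$$
The volume of $V$ is almost surely positive, and its law does not depend on $A$ or $\zeta$. The second term therefore vanishes as $\zeta\to0$. The first vanishes as $A\to\infty$.

Choose $\zeta$ and then $A$ so that $\Pr(\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)\le\delta/8$. Outside these events, a path whose last site is called has all its sites called, and it is not exact. If $q<L$, no such path exists and (7) follows.

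### D. Counting Marks

Suppose $q\ge L$. Then $N/M+1\ge1/c'$. For small enough $c'$, this implies
$$N\ge N_0,\qquad m\ge\max\{1,\ \kappa N/(2M)\},\qquad q\le2c'NL/M .$$
Enlarge $A$ if necessary so that Lemma 4 applies.

Call a called site of a stage below $L$ *exceptional* if it is heavy or its summary is not typical. There are at most $q/m\le4c'L/\kappa$ heavy sites, and this is at most $\xi L/2$ for small $c'$. The data of a site are independent of the run before its first call. So the expected number of called sites with an atypical summary is at most $2q/N\le2c'L$.

Let $\mathcal E_4$ be the event that more than $\xi L$ sites are exceptional. Markov's inequality gives $\Pr(\mathcal E_4)\le4c'/\xi\le\delta/8$ for small $c'$.

A *candidate* is a sequence of called sites $v_1,\dots,v_L$, one from each stage, such that $x_{v_{\ell+1}}$ is within $3\sqrt N$ of the first report of $v_\ell$ for each $\ell<L$. Every path made of called sites is a candidate. Outside $\mathcal E_2$, a candidate is determined by its last site, so there are at most $q$ candidates. The candidates and the events $\mathcal E_2$ and $\mathcal E_4$ are all determined by $\mathcal F$.

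Condition on a record outside $\mathcal E_2\cup\mathcal E_4$ and fix a candidate. At least $L-1-\xi L$ of its consecutive pairs begin at a site that is not exceptional. Whether pair $\ell$ is marked now depends only on $Z_{v_\ell}$ and $\mathcal T_\ell$. By (∗) and Lemma 4, these pairs are unmarked independently, each with probability at most $\vartheta'$.

There are at most $e^{H(\xi)L}$ sets of at most $\xi L$ pairs. The candidate therefore has at most $\xi L$ marks with probability at most
$$e^{H(\xi)L}(\vartheta')^{L-1-2\xi L}\le\beta^{-L}/\vartheta' .$$
A union bound over the candidates gives $q\beta^{-L}/\vartheta'\le c'/\vartheta'\le\delta/8$ for small $c'$. Adding the probabilities of $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$ and of $\mathcal E_4$ proves (7). Every requirement on $c'$ involves only $\vartheta,\beta,\delta$. ∎

## VII. Illustrative Examples

**Example 1 (Checking each stage separately).** Take two stages, $f_1\equiv0$ and $f_2(x)=\sqrt N\langle v,x\rangle v$, where $v$ is a unit vector. The trusted run has MSE at most $2\Delta^2$.

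Suppose the DC applies the rule of [1] at each stage: it accepts two reports within distance $\eta\Delta$, where $\eta\ge2$, and averages them. An adversary that adds $\Delta v$ in the first stage and behaves honestly in the second is always accepted. The output then has mean $\sqrt N\Delta v/2$, so $\mathsf{MSE}\ge N\Delta^2/4$.

Now use Theorem 2 with $\varepsilon=1/(4N)$, and project the output onto $\mathcal B(2\sqrt N\Delta,0)$. By (2), every adversary has $\mathsf{MSE}\le3\Delta^2/\mathsf{PA}$.

**Example 2 (Shallow pipelines).** Let $M=2$ and $h=1$. The DC can pass both reports of every call to the next stage, making $2^L-1$ calls in total. It accepts if all final reports are within $2\Delta$ of each other, and outputs one of them.

On a $\gamma$-reliable pipeline, honest nodes are accepted with probability at least $1-2^L\gamma$. Under attack, one branch is a trusted run, so an error above $3\Delta$ is accepted with probability at most $\gamma$. The exponential term in Theorem 3 is therefore needed, and its range $\beta<2$ cannot be extended to any $\beta>2$.

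**Example 3 (Equilibrium).** The examples in [1] use utilities $Q_{\rm AD}=\log\mathsf{MSE}+\sigma\log\mathsf{PA}$ with $\sigma>0$. If $\tau_0>0$, Corollary 1 applies with any $0<\alpha_0<(1-\varepsilon)(\tau_0/B)^{1/\sigma}$. Every best response then has
$$\mathsf{MSE}\le\tau_1,\qquad\mathsf{PA}\ge(1-\varepsilon)(\tau_0/\tau_1)^{1/\sigma}.$$
When the trusted error is concentrated enough that $\tau_1$ is close to $\tau_0$, the equilibrium has nearly the trusted accuracy and nearly full liveness. The DC does not need to know $\sigma$.

## VIII. Conclusion and Future Work

With honest noise uniform on a ball, one honest node per committee suffices to run any adaptive computation as a trusted node would, up to a veto and a small statistical error. The cost per step is $N+M$ evaluations, up to logarithmic factors. For deep black-box pipelines with a fixed fraction of independently placed corruptions, no policy improves on this by more than logarithmic factors. For committees of fixed size, approximate computation is thus more expensive to outsource than exact computation by a factor of about $N$.

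Three questions remain open.

1. **The logarithmic factors.** We do not know whether the factor $\log^{3/2}L$ is necessary. We also made no attempt to optimize constants.
2. **Structured computations.** It would be useful to know which smoothness or architectural assumptions allow a cost sublinear in $N$.
3. **Other noise laws.** Our simulator relies on the sharp boundary of the ball. Its cost bound does not carry over to noise with a smooth density.

## Appendix A: Proof of Lemma 1

Write $W=(\|W\|/\sqrt N)\,\Theta$, where $\Theta$ is uniform on the sphere of radius $\sqrt N$ and independent of $D$.

**(a)** For a unit vector $v$, the odd moments of $\langle\Theta,v\rangle$ vanish, and
$$\mathbb E\langle\Theta,v\rangle^{2i}=\frac{(2i-1)!!\,N^i}{N(N+2)\cdots(N+2i-2)}\le(2i-1)!! .$$
Hence $\mathbb Ee^{t\langle\Theta,v\rangle}\le e^{t^2/2}$. The tail bound and the second-moment bound follow for $\Theta$, and so for $W$. Also $\Pr(D>t)=(1-2t/N)_+^{N/2}$, which lies between $1-2t$ and $e^{-t}$.

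**(b)** We use the identity
$$\|W-b\|^2-N=-2D-2\langle W,b\rangle+\|b\|^2. \tag{8}$$
The Paley–Zygmund inequality and symmetry give $\Pr(\langle\Theta,b\rangle\le-\|b\|/2)\ge3/32$. Independently, $\Pr(D\le r/8)\ge1-e^{-r/8}\ge r/9$. When both events hold, $\|W\|^2\ge3N/4$, and (8) is at least $-r/4+\sqrt3\,r/2>r/4$. So $p_r(b)\ge r/96$.

**(c)** Put $\rho=r/(3000\sqrt{\log M})$, so that $\rho^2\le r/8$. If (8) exceeds $r/4$, then $D<|\langle\Theta,b\rangle|-r/16$. Since $\Pr(D\le t)\le2t$,
$$p_r(b)\le2\,\mathbb E\big(|\langle\Theta,b\rangle|-\tfrac r{16}\big)_+\le4\int_{r/16}^\infty e^{-t^2/(2\rho^2)}dt\le6\rho\,e^{-r^2/(512\rho^2)} .$$
Here $6\rho\le r/400$, and the exponential is at most $1/M$. ∎

## Appendix B: Proof of Lemma 2

Since $K/(Mr)\ge1$, the cost is $2nM\le4C_0K/r$. Note also that $nr\ge C_0\lambda$.

**Any adversary.** Condition on everything up to the end of step 1, and suppose $\|\hat u-u\|>r$. In each call of step 2, take the first honest node. Its position is fixed before its noise is drawn. By Lemma 1(b), these $n$ reports are counted independently, each with probability at least $r/100$. The other reports can only raise the count. By the Chernoff bound, the count is at most $nr/200$ with probability at most $e^{-nr/800}\le e^{-\lambda}$.

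**Honest nodes.** Put $\rho=r/(3000\sqrt{\log M})$. We first bound $\|\hat u-u\|$ by the block argument of [15]. Split the $nM$ reports of step 1 into $2(N+1)$ blocks, each of size at least $nM/(4(N+1))$.

The smallest enclosing ball is determined by at most $N+1$ reports. It is therefore also the smallest ball enclosing some union of $N+1$ blocks. Its radius is at most $\sqrt N$.

Fix one such union, and suppose its own smallest enclosing ball has a center at distance at least $\rho$ from $u$. At least $nM/4$ other reports are independent of that center. By Lemma 1(b), each of them is farther than $\sqrt N$ from it with probability at least $\rho/100$. A union bound over the choices of blocks gives
$$\Pr(\|\hat u-u\|\ge\rho)\le4^{N+1}e^{-\rho nM/400}\le e^{-\lambda}.$$
The last step uses $\rho nM\ge C_0(N+\lambda)/3000$ and a large $C_0$.

If $\|\hat u-u\|<\rho$, Lemma 1(c) shows that the count in step 2 is binomial with mean at most $nr/400$. It exceeds $nr/200$ with probability at most $e^{-nr/1200}\le e^{-\lambda}$. ∎

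## Appendix C: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

We have $\big|\|W+e\|^2-\|W\|^2\big|\le1$. The first condition in (6) therefore requires $2D>\Lambda-1$, which has probability at most $\gamma/2$.

By Lemma 1(a), $\mathbb E|W+e|_{\mathcal T}^2\le k(2N+1)\le3\kappa N^2$. By Markov's inequality, the second condition has probability at most $96\kappa/s\le\gamma/2$. ∎

### Proof of Lemma 4

**Typicality.** Write $n_j=(\|n_j\|/\|g_j\|)\,g_j$ with independent standard Gaussian vectors $g_j$. For $k\le N$, all singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [16, Theorem II.13].

Take $t=\sqrt N/20$ and recall that $k\le N/400$. Then the singular values, and hence the norms $\|g_j\|$, lie in $[0.9\sqrt N,1.1\sqrt N]$. All the norms $\|n_j\|$ lie in $[0.9\sqrt N,\sqrt N]$, except with probability $k(0.9)^N$. On these events the eigenvalues of $\Gamma$ lie in
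$$\big[(0.81/1.1)^2N,\ (1.1/0.9)^2N\big]\subset[N/2,\,2N].$$
The failure probability is at most $1/N$ for large $N$. For large $A$, the condition $\mathcal B(\sqrt N,y_1)\subset\Omega$ also fails with probability at most $1/N$.

**The conditional law.** Fix a typical summary. Let $F$ be the affine hull of $y_1,\dots,y_k$, which has dimension $k-1$. Write $Z=Z_\parallel+Z_\perp$ and $x=x_\parallel+x_\perp$, where $Z_\parallel$ and $x_\parallel$ are the orthogonal projections onto $F$.

Given the reports, $Z$ is uniform on $\bigcap_j\mathcal B(\sqrt N,y_j)$. This law and the matrix $\Gamma$ are invariant under the isometries that fix $F$ pointwise. The distances $\|y_j-Z\|$ determine $Z_\parallel$ and $\|Z_\perp\|$. Hence, given $\Sigma$, these two quantities are fixed, and $Z_\perp$ is uniform on a sphere in a space of dimension $N-k+1\ge3$.

Furthermore, $-Z_\perp=\sum_ja_jn_j$ for some coefficients with $\sum_ja_j=1$. Therefore
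$$\|Z_\perp\|^2\ge\frac N2\sum_ja_j^2\ge\frac N{2k}\ge\frac1{2\kappa}.$$

**Case 1: $\|x_\perp\|\ge\theta\sqrt N$.** Given $\Sigma$, the quantity $\|x-Z\|^2$ equals a constant minus $2\langle x_\perp,Z_\perp\rangle$. For $x-Z$ to be unmarked, this inner product must lie in a fixed interval of length $\Lambda$. A coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt d$ when $d\ge3$. The probability is therefore at most
$$\frac{\Lambda\sqrt N}{\|x_\perp\|\,\|Z_\perp\|}\le\frac{\Lambda\sqrt{2\kappa}}{\theta}\le\vartheta' .$$

**Case 2: $\|x_\perp\|<\theta\sqrt N$.** Put $w_0=x_\parallel-Z$. Then $w_0=\sum_ja_jn_j$, where $a$ now denotes the affine coordinates of $x_\parallel$ in $F$. The summary determines both $\|w_0\|^2=a^{\mathsf T}\Gamma a$ and $\langle w_0,n_j\rangle=(\Gamma a)_j$.

If $\|w_0\|<\sqrt N/2$, then $\|x-Z\|<3\sqrt N/4$. In that case $x-Z$ is marked, provided that $N\ge3\Lambda$. Otherwise,
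$$\sum_{j\le k}\langle w_0,n_j\rangle^2=a^{\mathsf T}\Gamma^2a\ge\frac N2\|w_0\|^2\ge\frac{N^2}8 .$$
The set $\mathcal T$ is uniform and independent of $\Sigma$. So the expected share of this sum that comes from honest positions is $h/M\le\vartheta$. By Markov's inequality, the share exceeds $1-s$ with probability at most $\vartheta/(1-s)=\vartheta'$.

When the share is at most $1-s$, we have $|w_0|_{\mathcal T}\ge N\sqrt{s/8}$. We also have $|x_\perp|_{\mathcal T}\le\sqrt{2N}\,\|x_\perp\|\le N\sqrt{s/32}$. The triangle inequality gives $|x-Z|_{\mathcal T}\ge N\sqrt{s/32}$, so $x-Z$ is marked. ∎
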